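# Canonical Correlation Analysis for Multilabel Classification: A Direct Proof of the Least-Squares Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Canonical Correlation Analysis (CCA) reduces the dimension of labeled data by solving an eigenvalue problem. Sun, Ji, and Ye proved that, if the $n$ centered samples have rank $n-1$, a regression with whitened labels as targets gives the same projection up to an orthogonal matrix. Their proof, and the shorter one in their work on generalized eigenvalue problems, compute both projections from matrix decompositions and then compare them. In this paper, we prove the equivalence without any decomposition. The regression has zero residual, and this makes the CCA matrix a projector onto the range of the regression solution. The argument describes every CCA solution in every dimension up to the number of labels. We also recover the rank identities, singular values, and explicit formulas of the original theorem. In addition, we determine exactly when the equivalence holds.

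**Index Terms**—Canonical correlation analysis, least squares, multilabel learning, projector

## 1 INTRODUCTION

Canonical Correlation Analysis (CCA) [1] takes two descriptions of the same objects and seeks linear combinations of each that are as strongly correlated as possible. In multilabel learning, the two descriptions are the features and the labels. The combinations of features then serve as a low-dimensional input to a classifier.

Least-squares regression also produces linear combinations of features from labels. It needs only a linear system, whereas CCA needs eigenvectors, and it easily accommodates penalties such as the 1-norm. It is therefore useful to know when the two methods agree.

Sun, Ji, and Ye [2], [3] showed that they agree up to an orthogonal matrix when the centered data matrix has rank $n-1$ and the label matrix has full row rank. This is the main result of [2] (Theorem 3.2 there, together with Eqs. (17) and (18)). Its proof uses two Singular Value Decompositions (SVDs), a block diagonalization, a simultaneous diagonalization of three matrices, and several rank inequalities.

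In this paper, we derive the equivalence from two identities. Let $X$ be the data matrix, $H$ the whitened label matrix, $W$ the regression solution, and $M$ the matrix whose leading eigenvectors define CCA. Then

$$M=WH^TX^T \qquad\text{and}\qquad X^TW=H.$$

The first holds by definition. The second holds because data of rank $n-1$ can fit any centered target. Since $H^TH=I$, they give $MW=W$. Thus $M$ is a projector onto the range of $W$, and no eigenvalue problem remains to be solved. Each identity has precedents, which are reviewed in Section 2.3. Our contribution is the short, complete proof that results from using them together.

**Notations.** We keep the symbols of [2]. There are $n$ samples, $d$ features, and $k\ge1$ labels, stored in $X\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^{k\times n}$. The all-ones vector is $e\in\mathbb R^n$, and $e^\perp$ is its orthogonal complement. Throughout the paper we assume

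$$Xe=0,\qquad Ye=0,\qquad \operatorname{rank}(Y)=k.$$

The range, pseudo-inverse, and Frobenius norm of a matrix $B$ are written $\mathcal R(B)$, $B^\dagger$, and $\|B\|_F$.

## 2 BACKGROUND AND RELATED WORK

This section defines the two problems and reviews what is known about their connection.

### 2.1 Canonical Correlation Analysis

The whitened label matrix is

$$H=Y^T(YY^T)^{-1/2}\in\mathbb R^{n\times k}. \tag{1}$$

By this definition, $H^TH=I_k$ and $\mathcal R(H)=\mathcal R(Y^T)$. Set

$$C_{XX}=XX^T,\qquad C_{HH}=XHH^TX^T,\qquad C_{DD}=C_{XX}-C_{HH}.$$

As in [2], the CCA directions are the leading eigenvectors of

$$M=C_{XX}^\dagger C_{HH}. \tag{2}$$

Precisely, an *$\ell$-dimensional CCA solution* is a matrix $W_{CCA}\in\mathbb R^{d\times\ell}$ whose columns are eigenvectors of $M$ for its $\ell$ largest eigenvalues, counted with multiplicity, and which has the usual normalization

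$$W_{CCA}^TC_{XX}W_{CCA}=I_\ell. \tag{3}$$

### 2.2 Least Squares with Whitened Labels

The regression problem of [2] is

$$\min_{W\in\mathbb R^{d\times k}}\|X^TW-H\|_F^2, \tag{4}$$

and the solution considered there is

$$W_{LS}=C_{XX}^\dagger XH. \tag{5}$$

This matrix is a minimizer because it satisfies the normal equations $XX^TW_{LS}=XH$. Indeed, $C_{XX}C_{XX}^\dagger$ acts as the identity on $\mathcal R(XX^T)=\mathcal R(X)$. Our proof of the equivalence uses no other property of the pseudo-inverse.

### 2.3 Related Work

Ye [4] gave a least-squares formulation of multiclass Linear Discriminant Analysis (LDA), and [2], [3] treated multilabel CCA. The shortest earlier proof of the CCA result that we know is in [5], where Sun, Ji, and Ye consider a wider class of eigenvalue problems. They replace the rank counting by a short orthogonality lemma, which we reuse for the singular values in Theorem 3.2. They still obtain the eigenvectors by factoring the data and label matrices and diagonalizing $M$.

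The closest idea to ours is the spectral regression of Cai, He, and Han [6], [7]. They observed that an exact fit to an eigenvector of an $n\times n$ affinity matrix solves the associated generalized eigenvalue problem, and that linearly independent samples allow such a fit. Lemma 3.1 below is this exact-fit idea applied to $H$. On its own, the observation produces some eigenvectors but does not describe all the solutions.

The fact that the regression solution is a left factor of $M$ underlies the two-stage methods of [8], [9], [10], which follow a regression with a small eigenvalue problem. For LDA with linearly independent samples, Sharma and Paliwal [11] showed that the analogue of $M$ is idempotent, using eigendecompositions (see the account in [12]). Finally, Zhang, Chu, Liao, and Ng [13] relate CCA to least squares with no rank condition. Their target differs from $H$ and is built from three SVDs.

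The accounts of the proofs in [5]–[9] are from memory and were not rechecked against the full texts. None of our proofs relies on a result of the papers cited here.

## 3 RELATIONSHIP BETWEEN CCA AND LEAST SQUARES

In this section we establish the main result of [2]. Theorem 3.1 gives the equivalence, and Theorem 3.2 gives the accompanying ranks and singular values. Both follow from one lemma. Complete proofs appear in the supplementary file after the references.

### 3.1 A Basic Matrix Property

The rank condition enters only through the following statement:

**Lemma 3.1:** If $\operatorname{rank}(X)=n-1$, then $\mathcal R(H)\subseteq\mathcal R(X^T)=e^\perp$ and

$$X^TW_{LS}=H. \tag{6}$$

### 3.2 Equivalence via an Exact Fit

Comparing Eqs. (2) and (5) shows that, whatever the rank of $X$,

$$M=W_{LS}H^TX^T. \tag{7}$$

Eqs. (6) and (7) lead to the main theorem:

**Theorem 3.1:** Assume that $\operatorname{rank}(X)=n-1$. Then $M$ has exactly $k$ nonzero eigenvalues, all equal to one. For $1\le\ell\le k$, the $\ell$-dimensional CCA solutions are exactly the matrices

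$$W_{CCA}=W_{LS}R,\qquad R\in\mathbb R^{k\times\ell},\quad R^TR=I_\ell. \tag{8}$$

In particular, $W_{LS}$ is itself a CCA solution, and every $k$-dimensional CCA solution satisfies $W_{LS}=W_{CCA}R^T$ for an orthogonal matrix $R$.

For $\ell=k$, the two projections therefore give the same Euclidean distance between any two points, whether or not those points belong to the training set.

### 3.3 Ranks and Singular Values

The result in [2] is expressed in terms of two SVDs, which we introduce only to recover that form. Let $r=\operatorname{rank}(X)$, and let $X=U_1\Sigma_rV_1^T$ be a compact SVD. Let

$$A=V_1^TH=P\Sigma_AQ^T$$

be a full SVD, with $\Sigma_A\in\mathbb R^{r\times k}$. Write $\Sigma_A\Sigma_A^T=\operatorname{diag}(a_1,\dots,a_r)$, and let $P_\ell$ and $Q_\ell$ denote the first $\ell$ columns of $P$ and $Q$.

**Theorem 3.2:** Assume that $\operatorname{rank}(X)=n-1$. Then:

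1. $\operatorname{rank}(C_{XX})=n-1$, $\operatorname{rank}(C_{HH})=k$, and $\operatorname{rank}(C_{DD})=n-k-1$. Hence $s=\operatorname{rank}(C_{HH})+\operatorname{rank}(C_{DD})-\operatorname{rank}(C_{XX})$ is zero.
2. Every diagonal entry of $\Sigma_A$ is one. Hence $a_i=1$ for $i\le k$ and $a_i=0$ for $k<i\le r$.
3. $W_{LS}=U_1\Sigma_r^{-1}P_kQ^T$, and $U_1\Sigma_r^{-1}P_\ell$ is a CCA solution for each $1\le\ell\le k$.

Parts 1 and 2 make up Theorem 3.2 of [2]. Part 3 is the conclusion drawn there from Eqs. (17) and (18), with the same orthogonal factor $Q^T$.

### 3.4 Comparison with Earlier Proofs

Table 1 lists what each proof needs in order to reach the equivalence.

**TABLE 1.** Steps used to prove the equivalence

| Step | Proof in [2], [3] | Proof in [5] | Theorem 3.1 |
|---|---|---|---|
| Factorizations, once $H$ is given | SVDs of $X$ and $A$, orthogonal completion of $H$ | SVD of $X$, further factorizations involving $H$ | None |
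| Finding the eigenvectors of $M$ | Block diagonalization | Block diagonalization | $MW_{LS}=W_{LS}$ |
| Showing that singular values equal one | Simultaneous diagonalization, counting, rank inequalities | Orthogonality lemma | Not needed |
| Relating the two solutions | Comparison of closed forms | Comparison of closed forms | Substitution in Eq. (3) |

The saving comes from the choice of basis. The earlier proofs build an eigenbasis out of singular vectors and then express $W_{LS}$ in it. We check directly that the columns of $W_{LS}$ already form a normalized basis of the leading eigenspace.

## 4 ANALYSIS OF THE RANK CONDITION

In this section we identify the exact hypothesis behind the equivalence and apply the result to kernels.

### 4.1 A Necessary and Sufficient Condition

Canonical correlations are the cosines of the principal angles between $\mathcal R(X^T)$ and $\mathcal R(Y^T)$ [14]. It is thus natural to replace the rank condition by an inclusion between these spaces:

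**Theorem 4.1:** Let $X$ have any rank. Then $W_{LS}$ equals a $k$-dimensional CCA solution times an orthogonal matrix if and only if $\mathcal R(Y^T)\subseteq\mathcal R(X^T)$. In that case, all conclusions of Theorem 3.1 hold.

Any nonzero vector of $e^\perp$ is a row of some centered $Y$ of rank $k$, for each $1\le k\le n-1$. Consequently, $\operatorname{rank}(X)=n-1$ is exactly the condition under which the equivalence holds for all such $Y$.

### 4.2 Kernel CCA

Let $K$ be a centered kernel matrix of rank $n-1$. Kernel CCA uses the leading eigenvectors of $(K^2)^\dagger KHH^TK$, and the kernel least-squares solution is $K^\dagger H=(K^2)^\dagger KH$. These are Eqs. (2) and (5) with $X=K$. The kernel equivalence of [2] (Theorem 9.1 there) is therefore a special case of Theorems 3.1 and 3.2.

## 5 CONCLUSIONS

We have given a direct proof of the least-squares formulation of multilabel CCA due to Sun, Ji, and Ye, under their hypotheses and with all the conclusions of their theorem. The equivalence follows from a dimension count and a few matrix products. The same argument lists all CCA solutions and shows that the equivalence holds precisely when the regression has zero residual.

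## REFERENCES

[1] H. Hotelling, "Relations between two sets of variates," *Biometrika*, vol. 28, pp. 321–377, 1936.

[2] L. Sun, S. Ji, and J. Ye, "Canonical correlation analysis for multilabel classification: A least-squares formulation, extensions, and analysis," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 33, no. 1, pp. 194–200, 2011.

[3] L. Sun, S. Ji, and J. Ye, "A least squares formulation for canonical correlation analysis," in *ICML*, 2008.

[4] J. Ye, "Least squares linear discriminant analysis," in *ICML*, 2007.

[5] L. Sun, S. Ji, and J. Ye, "A least squares formulation for a class of generalized eigenvalue problems in machine learning," in *ICML*, 2009.

[6] D. Cai, X. He, and J. Han, "Spectral regression for efficient regularized subspace learning," in *ICCV*, 2007.

[7] D. Cai, X. He, and J. Han, "SRDA: An efficient algorithm for large-scale discriminant analysis," *IEEE Transactions on Knowledge and Data Engineering*, vol. 20, no. 1, 2008.

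[8] Z. Zhang, G. Dai, C. Xu, and M. I. Jordan, "Regularized discriminant analysis, ridge regression and beyond," *Journal of Machine Learning Research*, vol. 11, pp. 2199–2228, 2010.

[9] L. Sun, B. Ceran, and J. Ye, "A scalable two-stage approach for a class of dimensionality reduction techniques," in *KDD*, 2010.

[10] K. Lee and J. Kim, "On the equivalence of linear discriminant analysis and least squares," in *AAAI*, 2015.

[11] A. Sharma and K. Paliwal, "A new perspective to null linear discriminant analysis method and its fast implementation using random matrix multiplication with scatter matrices," *Pattern Recognition*, vol. 45, pp. 2205–2213, 2012.

[12] T. Feng and G. Wu, "A theoretical contribution to the fast implementation of null linear discriminant analysis method using random matrix multiplication with scatter matrices," arXiv:1409.2579, 2014.

[13] X. Zhang, D. Chu, L.-Z. Liao, and M. K. Ng, "Sparse kernel canonical correlation analysis via $\ell_1$-regularization," arXiv:1701.04207, 2017.

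[14] Å. Björck and G. H. Golub, "Numerical methods for computing angles between linear subspaces," *Mathematics of Computation*, vol. 27, pp. 579–594, 1973.

## SUPPLEMENTARY FILE

### Proofs

#### Proof of Lemma 3.1

*Proof:* Since $Xe=0$, we have $\mathcal R(X^T)\subseteq e^\perp$. Both spaces have dimension $n-1$, so they are equal. Since $Ye=0$, we also have $\mathcal R(H)\subseteq e^\perp$. The system $X^TW=H$ is therefore solvable, so the minimizer $W_{LS}$ of Eq. (4) solves it. $\square$

#### Proof of Theorem 3.1

*Proof:* Write $W=W_{LS}$. By Eq. (6),

$$H^TX^TW=H^TH=I_k,$$

so $W$ has rank $k$. Since $M=WH^TX^T$, it follows that $MW=W$, and hence $M^2=MWH^TX^T=M$. Thus $M$ is a projector with range $\mathcal R(W)$. Its only nonzero eigenvalue is one, with multiplicity $k$ and eigenspace $\mathcal R(W)$.

For $\ell\le k$, the CCA solutions are therefore the matrices $WR$, with $R\in\mathbb R^{k\times\ell}$, that satisfy Eq. (3). By Eq. (6) again,

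$$(WR)^TXX^T(WR)=R^TH^THR=R^TR,$$

so Eq. (3) holds if and only if $R^TR=I_\ell$. $\square$

#### Proof of Theorem 3.2

*Proof:* 1) By Lemma 3.1, there is an orthogonal splitting $\mathcal R(X^T)=\mathcal R(H)\oplus N$ with $\dim N=n-k-1$. Let $\Pi=HH^T$, the orthogonal projector onto $\mathcal R(H)$. The matrices $C_{XX}$, $C_{HH}$, and $C_{DD}$ equal $B^TB$ for

$$B=X^T,\qquad B=\Pi X^T,\qquad B=(I-\Pi)X^T,$$

respectively. These three matrices $B$ have ranges $\mathcal R(X^T)$, $\mathcal R(H)$, and $N$. The claim follows from $\operatorname{rank}(B^TB)=\operatorname{rank}(B)$.

2) We argue as in [5]. The matrix $V_1V_1^T$ is the orthogonal projector onto $\mathcal R(X^T)$, which contains $\mathcal R(H)$. Hence

$$A^TA=H^TV_1V_1^TH=H^TH=I_k,$$

and all $k$ singular values of $A$ equal one.

3) By part 2, $A=P_kQ^T$. Substituting $X=U_1\Sigma_rV_1^T$ in Eq. (5) gives

$$W_{LS}=U_1\Sigma_r^{-1}A=U_1\Sigma_r^{-1}P_kQ^T.$$

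Thus $U_1\Sigma_r^{-1}P_\ell=W_{LS}Q_\ell$, which is a CCA solution by Theorem 3.1. $\square$

#### Proof of Theorem 4.1

*Proof:* If $\mathcal R(Y^T)\subseteq\mathcal R(X^T)$, then $X^TW=H$ is solvable, so Eq. (6) holds. The proof of Theorem 3.1 uses the rank of $X$ only through Eq. (6), so it applies unchanged.

Conversely, suppose that $W_{LS}=W_{CCA}R^T$ with $R\in\mathbb R^{k\times k}$ orthogonal, and put $F=X^TW_{LS}$. Eq. (3) gives $F^TF=I_k$. The normal equations give $X(H-F)=0$, and hence $F^T(H-F)=0$. Therefore,

$$\|H-F\|_F^2=\|H\|_F^2-\|F\|_F^2=k-k=0.$$

Thus $H=X^TW_{LS}$, and $\mathcal R(Y^T)=\mathcal R(H)\subseteq\mathcal R(X^T)$. $\square$
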